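\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\AC}{\mathsf{AC}}
\newcommand{\DynAC}{\mathsf{DynAC}}
\newcommand{\FOLL}{\mathsf{FOLL}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gen}[1]{\langle #1\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}
\title{The Parallel Dynamic Complexity of Commutative Monoid Membership
  under Large Batches of Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Let $M$ be an $n$-element commutative monoid, specified by its
  multiplication table, and let $S\subseteq M$ change by batches of
  insertions and deletions. Arvind et al \cite{ADKSVV} maintain
  membership in the submonoid $\gen{S}$ in constant parallel time under
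  $O(1)$ changes per step. For abelian groups they allow $\polylog(n)$
  changes, using randomization. We study how far such algorithms can be
  extended, always with polynomially many processors. Fix
  $\varepsilon>0$, and call a batch size \emph{large} if it is at least
  $2^{(\log n)^{4/5+\varepsilon}}$.
  \begin{enumerate}
  \item For large batches the optimal parallel time is
    $\Theta(\log\log n)$, the cost of recomputing from scratch. The lower
    bound holds for a single batch of insertions in a cyclic monoid,
    against randomized nonuniform algorithms with unlimited
    preprocessing.
  \item For $5\le d\le(\log\log n)/400$, the smallest depth $d$ circuit
    for membership in this cyclic monoid has size
    $n^{(\log n)^{\Theta(1/d)}}$.
  \item For large batches, every pseudovariety of commutative monoids has
    optimal time either $O(1)$ or $\Theta(\log\log n)$. The first case
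    occurs exactly when all its members are unions of groups.
  \end{enumerate}
  The main tool is a switching lemma for restrictions defined by random
  hyperplanes. Our lower bounds do not cover smaller batches, such as
  polylogarithmic ones.
\end{abstract}

\section{Introduction}

This paper is about the \emph{Cayley membership problem} for commutative
monoids. An instance consists of the multiplication table of an
$n$-element commutative monoid $M$, a set $S\subseteq M$ and an element
$t\in M$. The question is whether $t$ lies in the submonoid $\gen{S}$
generated by $S$. We are mainly interested in the dynamic version, where
$M$ is fixed and $S$ is modified over time.

\paragraph*{Background}
Barrington, Kadau, Lange and McKenzie \cite{BKLM} placed the problem for
abelian groups in $\FOLL$, that is, in parallel time $O(\log\log n)$ with
polynomially many processors. Fleischer \cite{Fle} extended this to all
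commutative semigroups, and also gave constant-depth circuits of
quasipolynomial size. Stober, Thumm and Wei{\ss} \cite{STW} have since
obtained $\FOLL$ algorithms for further classes, including solvable
groups. These upper bounds rule out $\AC^0$ reductions from Parity, so the
usual route to a lower bound is closed.

\paragraph*{Lower bounds for related problems}
The closest earlier lower bounds concern paths of length at most $k$ in
$n$-vertex graphs. Improving on Beame, Impagliazzo and Pitassi
\cite{BIP}, Rossman \cite{Ros} showed that polynomial-size circuits for
this problem need depth $\Omega(\log k)$ when $k\le\log\log n$. Chen,
Oliveira, Servedio and Tan \cite{COST} proved the depth bound
$\Omega(\log k/\log\log k)$ for all $k$. Commutative membership is a
special case of this path problem, in which the graph is a Cayley graph
of a commutative monoid. Their lower bounds use other graphs and do not
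transfer to it.

Lin \cite{Lin} proves constant-depth lower bounds for $k$-SUM, but over
groups so large that the bounds are only polynomial in the order of the
group. In the multiplication table model, Grochow, Karde\c{s} and Levet
\cite{GKL} prove an exponential DNF lower bound for Group Isomorphism.

\paragraph*{Dynamic complexity}
Arvind, Datta, Khan, Sharma, Vasudev and Vasudevan \cite{ADKSVV} showed
that a data structure can bring the time down from $O(\log\log n)$ to
$O(1)$. Their $\DynAC^0$ algorithm for commutative monoids supports
$O(1)$ changes to $S$ per step. For abelian groups they support
$O(\log n/\log\log n)$ changes deterministically, and $\polylog(n)$
changes with randomization. This raises two questions. Does a data
structure still save time when the batches are larger? And is the
difference between groups and monoids real? A lower bound here must allow
the multiplication table to be preprocessed, so all the hardness has to
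come from $S$.

\paragraph*{The results of this paper}
Let $C_n$ be the cyclic monoid $\{0,1,\ldots,n-1\}$ with the operation
$(a,a')\mapsto\min(a+a',n-1)$. For $t<n-1$, membership in $C_n$ asks
whether the amount $t$ can be paid in coins whose denominations lie in
$S$. Fix $\varepsilon>0$, and let $b\ge2^{(\log n)^{4/5+\varepsilon}}$ be
the number of changes allowed in one step. All dynamic algorithms below
use polynomially many processors.

\medskip
$\bullet$ Maintaining membership in $C_n$ under $b$ changes takes
parallel time $\Omega(\log\log n)$, even with randomization,
nonuniformity and unlimited preprocessing (Theorem~\ref{thm:dynamic}).
Thus, already for batches of size $n^{o(1)}$, no data structure for
commutative monoids improves on Fleischer's static algorithm by more than
a constant factor in parallel time. In particular, that static algorithm
has optimal depth.

\medskip
$\bullet$ For $d\le(\log\log n)/400$, depth $d$ circuits for membership
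in $C_n$ need $n^{(\log n)^{1/(7d)}}$ gates. For $d\ge5$ this is optimal
apart from the constant $7$ (Theorem~\ref{thm:static}).

\medskip
$\bullet$ For a pseudovariety of commutative monoids, the optimal time
under $b$ changes is $O(1)$ if all its members are unions of groups, and
$\Theta(\log\log n)$ otherwise (Theorem~\ref{thm:dichotomy}). The
constant-time half is a simple application of character duality. The
substance of the theorem is that nothing lies between the two cases.

\medskip
$\bullet$ For the same batch sizes, the $\Omega(\log\log n)$ bound also
holds for isomorphism of submonoids of $C_n$. It holds in cyclic
\emph{groups} too, if a query bounds the number of generators that may be
used (Theorem~\ref{thm:related}).

\paragraph*{The techniques used}
We view generators as points of a high-dimensional grid and simplify the
circuit one layer at a time. At each stage we pick a random hyperplane.
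Points below it are left out of $S$, points above it are put into $S$ at
random, and a few points on it remain undecided. The points above the
hyperplane cannot occur in a sum whose average lies on the hyperplane.
So the problem survives on the undecided points, as in facial reduction
in convex optimization \cite{BW}. The new ingredient is
Lemma~\ref{lem:exceptional}. It shows that, for almost every hyperplane,
a narrow DNF cannot keep many disjoint terms on the hyperplane without
having many above it.

The rest of the switching argument uses the random restriction method of
Furst, Saxe and Sipser \cite{FSS} and Ajtai \cite{Ajt}, with the
branching from the sunflower lemma of Erd\H{o}s and Rado \cite{ER}. All
stages take place in the same grid, and each one increases the width of
the DNFs by only a constant factor. This is why the depth bound is tight.

\paragraph*{Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:switch} proves
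the switching lemma, and Section~\ref{sec:sumset} uses it to prove a lower
bound for iterated sumsets. Section~\ref{sec:cyclic} transfers that bound
to $C_n$. Section~\ref{sec:variety} classifies the pseudovarieties, and
Section~\ref{sec:related} treats two related problems.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Circuits}
Logarithms are to base $2$, and $[W]=\{1,\ldots,W\}$. Circuits have AND
and OR gates of unbounded fanin and may have several outputs. Negations
are free, and size is the number of gates. A \emph{term} is a conjunction
of literals on distinct variables, viewed as a set of literals. Its
\emph{positive variables} are those that occur unnegated. Two terms are
\emph{disjoint} if they have no variable in common. A DNF has \emph{width}
$w$ if each of its terms has at most $w$ literals.

We use two known results.

\begin{proposition}[{Fleischer \cite[Lemma 4 and Corollary 14]{Fle}}]
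  \label{prop:fle}
  In an $n$-element commutative monoid, every element of $\gen{S}$ is a
  product of at most $\log n$ powers of elements of $S$. Membership is
  decided by uniform circuits of polynomial size and depth
  $O(\log\log n)$.
\end{proposition}

\begin{proposition}[Ajtai \cite{Ajt}]\label{prop:maj}
  There are circuits of constant depth and polynomial size that output
  $1$ when at least $3/5$ of their inputs are $1$, and output $0$ when at
  most $2/5$ are.
\end{proposition}

\paragraph*{The parallel dynamic complexity model}
We use the circuit form of the model in \cite{ADKSVV}, with the time as a
parameter. The monoid is preprocessed into an initial memory state, and
$S$ starts out empty. A \emph{batch of size $b$} is a list of $b$ slots,
each of which is blank or specifies an insertion or a deletion. An
algorithm has \emph{time} $T(n)$ if it processes a batch and answers a
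subsequent query with a circuit of depth $T(n)$ and size $n^{O(1)}$. This
circuit reads the memory, the batch and the query. The model corresponds
to a CRCW PRAM with polynomially many processors. A randomized algorithm
may use random bits throughout, and must answer each query correctly with
probability at least $2/3$.

Our lower bounds allow nonuniform circuits and arbitrary preprocessing.
Our dynamic upper bounds are deterministic and uniform, with
polynomial-time preprocessing.

\paragraph*{The grid}
Throughout, $m$ is an integer larger than a suitable absolute constant,
and
\[
  \Gamma=\{0,\ldots,m-1\}^m,\qquad N=|\Gamma|=m^m,\qquad
  \ell=\log N,\qquad K=\frac{\ell^{1/5}}{\log\ell}.
\]
Note that $K=o(m)$. For $S\subseteq\Gamma$, let $kS\subseteq\Z^m$ be the
set of sums of exactly $k$ points of $S$, with repetition allowed. A set
$X\subseteq\Gamma$ is \emph{$j$-independent} if any $j$ or fewer of its
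points are linearly independent over the reals.

When $S$ ranges over the subsets of $X$, we identify $x\in X$ with the
boolean variable ``$x\in S$''. A circuit on these variables \emph{computes
$k$-fold sumsets on $X$} if, for every $t\in k\Gamma$, it has an output
that equals $1$ exactly when $t\in kS$.

\section{A Switching Lemma for Hyperplane Restrictions}\label{sec:switch}

In this section $w$ is a positive integer with $2w\le m$, and
$X\subseteq\Gamma$ is $2w$-independent. Let $u\in\Z^m$, $\theta\in\Z$ and
$0\le p\le1/2$. The \emph{hyperplane restriction} with parameters
$(u,\theta,p)$ treats the variables $x\in X$ independently, as follows.
\begin{enumerate}
\item If $u\cdot x<\theta$, then $x$ is set to $0$.
\item If $u\cdot x>\theta$, then $x$ is set to a uniformly random bit.
\item If $u\cdot x=\theta$, then $x$ is left free with probability $p$,
  and is set to $0$ otherwise.
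\end{enumerate}
Call a term \emph{feasible} for $(u,\theta)$ if $u\cdot x\ge\theta$ for
all its positive variables $x$. Call it \emph{strict} if
$u\cdot x>\theta$ for all of them. The restriction falsifies every term
that is not feasible. A strict term with at most $w$ literals has all its
literals set to true with probability at least $2^{-w}$.

The difficulty lies in the terms that are feasible but not strict. They
may stay undecided, yet the restriction never sets them to true.

\paragraph*{From feasible terms to strict terms}
Put $\Delta=m^{4w}$ and $D=m^{12w^2}$. A \emph{direction} is a vector in
$\Z^m$ with at most $2w$ nonzero entries, each of absolute value at most
$\Delta$. The number of directions is at most
$(m(2\Delta+1))^{2w}\le D$. Also $2\Delta m\le D$.

\begin{lemma}\label{lem:direction}
  Let $P,P'\subseteq X$ be disjoint nonempty sets of size at most $w$.
  There is a direction $a$ such that $a\cdot x>0$ for all $x\in P$, and
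  $a\cdot x=0$ for all $x\in P'$.
\end{lemma}

\begin{proof}
  Let $j=|P\cup P'|\le2w$. The matrix whose rows are the points of
  $P\cup P'$ has a nonsingular $j\times j$ submatrix $A$. Let $z$ be the
  indicator vector of the rows that belong to $P$. Define $a$ to be
  $|\det A|\,A^{-1}z$ on the columns of $A$, and $0$ elsewhere. Then
  $a\cdot x$ equals $|\det A|$ on $P$ and $0$ on $P'$. By Cramer's rule,
  the entries of $a$ are integers of absolute value at most
  $j!\,m^j\le\Delta$.
\end{proof}

\begin{lemma}\label{lem:exceptional}
  Let $\mathcal T$ be a family of nonempty terms over $X$, each with at
  most $w$ literals. Let $\theta\in\Z$, and let $\mu,r,W$ be positive
  integers. Call $u\in[W]^m$ \emph{exceptional} if, with respect to
  $(u,\theta)$, the family $\mathcal T$ contains $\mu(4D)^r$ pairwise
  disjoint feasible terms but does not contain $\mu$ pairwise disjoint
  strict terms. Then the fraction of exceptional vectors in $[W]^m$ is at
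  most $3\,(rD^2/W)^r$.
\end{lemma}

\begin{proof}
  We first assign to each exceptional $u$ a sequence of $r$ directions,
  called its \emph{type}. Take $\mu(4D)^r$ pairwise disjoint terms that
  are feasible for $u$. A term without positive variables is strict, so
  fewer than $\mu$ of them have this form. Discard those, and call the
  remaining family $\mathcal B_0$. Then $|\mathcal B_0|\ge\mu(2D)^r$.

  Let $1\le i\le r$, and suppose that
  $\mathcal B_{i-1}\subseteq\mathcal B_0$ has size
  $\beta\ge\mu(2D)^{r-i+1}\ge2$. For each ordered pair of distinct terms
  in $\mathcal B_{i-1}$, apply Lemma~\ref{lem:direction} to their sets of
  positive variables. Some direction $a_i$ serves at least
  $\beta(\beta-1)/D\ge\beta^2/(2D)$ pairs. Let $\mathcal A_i$ consist of
  the terms in $\mathcal B_{i-1}$ whose positive variables all satisfy
  $a_i\cdot x>0$. Let $\mathcal B_i$ consist of those whose positive
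  variables all satisfy $a_i\cdot x=0$. Then
  $|\mathcal A_i|\,|\mathcal B_i|\ge\beta^2/(2D)$, so each of the two
  families has size at least $\beta/(2D)\ge\mu(2D)^{r-i}$.

  The type of $u$ is $(a_1,\ldots,a_r)$. By construction, $\mathcal A_i$
  consists of at least $\mu$ pairwise disjoint terms, and every positive
  variable $x$ of these terms satisfies
  \begin{equation}\label{eq:triangular}
    u\cdot x\ge\theta,\qquad a_i\cdot x>0,\qquad
    a_j\cdot x=0\quad\text{for all }j<i.
  \end{equation}

  Now fix a type, and put $E=\lceil W/(2r\Delta m)\rceil$. Consider the
  map
  \[
    (u,\gamma)\longmapsto u+\sum_{i=1}^r\gamma_ia_i,
  \]
  where $u$ is exceptional of this type and
  $\gamma\in\{0,\ldots,E-1\}^r$. We claim that it is injective. Suppose
  $(u,\gamma)$ and $(u',\gamma')$ have the same image. If
  $\gamma=\gamma'$ then $u=u'$. Otherwise let $i$ be the largest index
  where $\gamma$ and $\gamma'$ differ. By symmetry we may assume
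  $\gamma_i>\gamma'_i$. Take the family $\mathcal A_i$ constructed for
  $u$. By \eqref{eq:triangular}, every positive variable $x$ of a term in
  $\mathcal A_i$ satisfies
  \[
    u'\cdot x=u\cdot x+(\gamma_i-\gamma'_i)\,a_i\cdot x>\theta .
  \]
  So $\mathcal T$ has $\mu$ pairwise disjoint terms that are strict for
  $u'$. This is impossible because $u'$ is exceptional, and the claim
  follows.

  The map moves each coordinate of $u$ by at most
  $r(E-1)\Delta\le W/(2m)$. Its image therefore has at most
  $(W+W/m)^m\le3W^m$ points. Hence the exceptional vectors of this type
  make up at most a $3E^{-r}\le3(rD/W)^r$ fraction of $[W]^m$. There are
  at most $D^r$ types.
\end{proof}

\paragraph*{Simplifying a DNF}
We can now prove the switching lemma. Its failure probability is an
inverse power of $N$, even when $X$ is much smaller than $N$.

\begin{lemma}\label{lem:switch}
  Let $c,w$ be positive integers with $64cw\le K$. Put $s=N^{1/(8w)}$ and
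  $W=\lceil s^{1/4}\rceil$. Let $X\subseteq\Gamma$ be $2w$-independent
  with $|X|\le2s$, and let $f$ be a DNF of width $w$ over $X$. Choose
  $u\in[W]^m$ uniformly at random. Let $\theta\in\{0,\ldots,m^2W-1\}$ and
  $p\in[0,s^{-1/2}]$ be arbitrary functions of $u$, and let $\rho$ be the
  hyperplane restriction with parameters $(u,\theta,p)$. Then, with
  probability at least $1-5N^{-2c}$, the function $f|_\rho$ depends on at
  most $64cw$ variables.
\end{lemma}

\begin{proof}
  Put
  \[
    r=256cw,\qquad \mu=2^w\lceil3c\ell\rceil,\qquad
    \mu'=\mu(4D)^r,\qquad Z=w(2w\mu')^w .
  \]
  Then $\log Z=O(cw^4\log\ell)$. Since $cw^5\le K^5=\ell/\log^5\ell$ and
  $\log s=\ell/(8w)$, we get $\log Z=O(\log s/\log^4\ell)$. Also
  $\log s\ge\ell^{4/5}/8$. As $m$ is large, it follows that
  \begin{equation}\label{eq:slack}
    rD^2\le Z\le s^{1/8}\qquad\text{and}\qquad m^2W\le s^{1/3}.
  \end{equation}

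  \emph{Step 1: the hyperplane is not exceptional.}
  For a term $Y$ with at most $w$ literals, define
  \[
    \mathcal T_Y=\{\tau\setminus Y\mid \tau\text{ is a term of }f
    \text{ and }Y\subsetneq\tau\}.
  \]
  This family does not depend on $u$. There are at most
  $(2|X|+1)^w\le5^wN^{1/8}\le N$ choices of $Y$, and at most $N$ possible
  values of $\theta$. For each such pair, Lemma~\ref{lem:exceptional} and
  \eqref{eq:slack} show that $u$ is exceptional with probability at most
  $3s^{-r/8}=3N^{-4c}$. So, except with probability
  $3N^{2-4c}\le3N^{-2c}$, the vector $u$ is exceptional for no pair. Fix
  such a $u$. This also fixes $\theta$ and $p$.

  Call $Y$ a \emph{kernel} if $\mathcal T_Y$ contains $\mu'$ pairwise
  disjoint feasible terms. By the choice of $u$, it then contains $\mu$
  pairwise disjoint strict terms.

  \emph{Step 2: a small cover of the feasible terms.}
  We grow a tree whose nodes are terms, starting from the empty term. A
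  node that is a kernel or a term of $f$ is a \emph{stop}, and has no
  children. At any other node $Y$, choose a maximal family of pairwise
  disjoint feasible terms in $\mathcal T_Y$. This family has fewer than
  $\mu'$ members. The children of $Y$ are the terms $Y\cup\{\lambda\}$,
  where $\lambda$ is a literal on a variable occurring in the family.

  A node with $w$ literals has no children, and no node has more than
  $2w\mu'$ children. So there are at most $(2w\mu')^w$ stops, and together
  they involve at most $Z$ variables.

  Every feasible term $\tau$ of $f$ contains a stop. Indeed, suppose that
  a node $Y\subseteq\tau$ is not a stop. Then $\tau\setminus Y$ is a
  nonempty feasible member of $\mathcal T_Y$, so it shares a variable with
  the maximal family chosen at $Y$. Hence some child of $Y$ is contained
  in $\tau$, and we continue from that child.

  \emph{Step 3: the restriction.}
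  Let $Y$ be a kernel. The $\mu$ disjoint strict terms in $\mathcal T_Y$
  are set to true by $\rho$ independently, each with probability at least
  $2^{-w}$. The probability that none is set to true is at most
  $\exp(-\mu2^{-w})\le N^{-3c}$. So, except with probability $N^{-2c}$,
  every kernel $Y$ has a member of $\mathcal T_Y$ that $\rho$ sets to
  true.

  In that case $f$ agrees with the disjunction of the stops on every
  assignment extending $\rho$. In one direction, a true term of $f$ must
  be feasible, so it contains a stop. In the other, a true stop is either
  a term of $f$ or a kernel. A true kernel $Y$, together with a true
  member of $\mathcal T_Y$, forms a true term of $f$.

  Finally, the tree is determined by $u$, and each variable is left free
  independently with probability at most $p$. The probability that at
  least $64cw$ variables of the stops are free is therefore at most
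  \[
    (Zp)^{64cw}\le s^{-24cw}=N^{-3c}.
  \]
  The three failure probabilities add up to at most $5N^{-2c}$.
\end{proof}

\section{A Lower Bound for Iterated Sumsets}\label{sec:sumset}

Fix positive integers $w,c,d$ such that $k=2w(64c)^d$ is at most $K$. For
$0\le h\le d$ put
\[
  w_h=w(64c)^h,\qquad s_h=N^{1/(8w_h)},\qquad W_h=\lceil s_h^{1/4}\rceil .
\]
Thus $k=2w_d$, $d\le\log\ell$ and $s_h\ge s_d\ge2^{\ell^{4/5}/4}$.

\paragraph*{A sequence of hyperplanes}
For $0\le h<d$, choose $u_h\in[W_h]^m$ uniformly and independently. Let
$F_0=\Gamma$. Given $F_h$, let $\theta_h$ be the most frequent value of
$u_h\cdot x$ on $F_h$, taking the smallest in case of a tie. Put
\[
  F_{h+1}=\{x\in F_h\mid u_h\cdot x=\theta_h\}.
\]
The values $u_h\cdot x$ lie in $\{0,\ldots,m^2W_h-1\}$. So
\eqref{eq:slack} gives $|F_{h+1}|\ge|F_h|\,s_h^{-1/3}$. Since
$\sum_h1/(24w_h)<1/20$, every $F_h$ has at least $N^{19/20}$ points.

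Put $\sigma_h=s_h/|F_h|$ for $h\le d$, and $p_h=\sigma_{h+1}/\sigma_h$ for
$h<d$. Then
\[
  p_h\le s_{h+1}\,s_h^{-2/3}\le s_h^{1/64-2/3}\le s_h^{-1/2}.
\]

\paragraph*{A sequence of restrictions}
Form $X_0$ by including each point of $\Gamma$ with probability
$\sigma_0$, independently of the other points and of the $u_h$. Given
$X_h$, let $\rho_h$ be the hyperplane restriction on $X_h$ with parameters
$(u_h,\theta_h,p_h)$. Let $X_{h+1}$ be the set of variables that it leaves
free. Call $X_h$ \emph{regular} if it is $2w_h$-independent and
$s_h/2\le|X_h|\le2s_h$.

\begin{lemma}\label{lem:regular}
  Each $X_h$ is regular with probability at least $1-5/s_d$.
\end{lemma}

\begin{proof}
  Condition on $u_0,\ldots,u_{d-1}$. Then $X_h$ contains each point of
  $F_h$ independently with probability
  $\sigma_0p_0\cdots p_{h-1}=\sigma_h$. Its expected size is $s_h$. By
  Chebyshev's inequality, the size condition fails with probability at
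  most $4/s_h$.

  If $X_h$ is not $2w_h$-independent, then for some $j\le2w_h$ it contains
  $j$ distinct points, the last of which lies in the span of the others. A
  subspace of dimension $i$ contains at most $m^i$ points of $\Gamma$,
  because it projects injectively onto some $i$ coordinates. So the
  expected number of such sequences is at most
  \[
    \sum_{j=1}^{2w_h}s_h^{\,j-1}\,\sigma_h\,m^{j-1}
    \le\frac{k\,m^k\,s_h^{2w_h}}{|F_h|}
    \le k\,m^k\,N^{1/4-19/20}\le N^{-1/2}\le\frac1{s_d}.
  \]
  Here we used $k=o(m)$.
\end{proof}

The sumset function survives these restrictions.

\begin{lemma}\label{lem:survive}
  Suppose $X_d$ is regular. There is a $t\in k\Gamma$ such that the
  predicate ``$t\in kS$'' on subsets of $X_0$, restricted by
  $\rho_0,\ldots,\rho_{d-1}$, depends on at least $k$ variables.
\end{lemma}

\begin{proof}
  Since $|X_d|\ge s_d/2\ge k$, we can pick distinct
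  $x_1,\ldots,x_k\in X_d$. They are linearly independent, because
  $k=2w_d$. Let $t=x_1+\cdots+x_k$, and set the other variables of $X_d$
  to $0$. We show that the predicate becomes the conjunction of
  $x_1,\ldots,x_k$.

  Let $S$ be any set consistent with the values assigned so far. The
  restriction $\rho_h$ sets no point of $F_{h+1}$ to $1$. By induction,
  $S\cap F_h\subseteq X_h$ for all $h$. Consequently, for $h<d$, every
  $y\in S\cap F_h$ satisfies $u_h\cdot y\ge\theta_h$.

  Suppose $t=y_1+\cdots+y_k$ with all $y_j\in S$. Assume that all the
  $y_j$ lie in $F_h$, where $h<d$. The numbers $u_h\cdot y_j$ are at least
  $\theta_h$, and their sum is $u_h\cdot t=k\theta_h$. So all the $y_j$
  lie in $F_{h+1}$. Starting from $h=0$, we conclude that they lie in
  $S\cap F_d\subseteq\{x_1,\ldots,x_k\}$. By linear independence, each
  $x_i$ occurs among them, and so each $x_i$ is in $S$. Conversely, if all
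  the $x_i$ are in $S$ then $t\in kS$.
\end{proof}

A small circuit does not survive them, and this gives the lower bound on
which the rest of the paper depends.

\begin{theorem}\label{thm:sumset}
  Let $m$ be sufficiently large, and let $w,c,d$ be positive integers
  with $k=2w(64c)^d\le K$. There is a set $X\subseteq\Gamma$ with
  $|X|\le N^{1/w}$ such that no circuit of depth at most $d$ and size at
  most $N^c$ computes $k$-fold sumsets on $X$.
\end{theorem}

\begin{proof}
  Suppose that every $X$ with $|X|\le N^{1/w}$ has such a circuit, and fix
  one for each $X$. Run the random process above. If $X_0$ is regular then
  $|X_0|\le2s_0\le N^{1/w}$, so it has a circuit. Let $\mathcal E_h$ be the
  event that
  \begin{enumerate}
  \item $X_0,\ldots,X_h$ are regular, and
  \item after $\rho_0,\ldots,\rho_{h-1}$ are applied, every gate of depth
    at most $h$ in the circuit for $X_0$ depends on at most $w_h$
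    variables.
  \end{enumerate}
  The second condition is automatic for $h=0$, since the nodes of depth
  $0$ are literals and constants.

  Let $h<d$. Condition on values of $X_0$, $u_0,\ldots,u_{h-1}$ and
  $\rho_0,\ldots,\rho_{h-1}$ for which $\mathcal E_h$ holds. The vector
  $u_h$ is still uniform, and $\theta_h$ and $p_h$ are now functions of
  $u_h$. A gate of depth $h+1$ is an OR or an AND of functions of at most
  $w_h$ variables. So the gate or its negation is a DNF of width $w_h$
  over $X_h$. Apply Lemma~\ref{lem:switch} to each of these at most $N^c$
  gates. Except with probability $5N^{-c}$, all of them depend on at most
  $64cw_h=w_{h+1}$ variables after $\rho_h$.

  Together with Lemma~\ref{lem:regular}, this shows that $\mathcal E_d$
  fails with probability at most
  \[
    5(d+1)/s_d+5d/N<1 .
  \]
  When $\mathcal E_d$ holds, every output of the restricted circuit
  depends on at most $w_d=k/2$ variables. This contradicts
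  Lemma~\ref{lem:survive}.
\end{proof}

\section{The Membership Problem for Cyclic Monoids}\label{sec:cyclic}

For large $n$, let $m$ be the largest integer with $m^{3m}<n$. Then
$N^3<n\le N^4$, and so $\frac14\log n\le\ell<\frac13\log n$.

\paragraph*{Encoding the grid}
Let $k\le K$ and $B=m^2$. For $y\in\Z^m$ write
$\val(y)=\sum_{i=1}^my_iB^{i-1}$. To $x\in\Gamma$ and $t\in k\Gamma$ we
associate a generator and a query:
\[
  g(x)=B^m+\val(x),\qquad q(t)=kB^m+\val(t).
\]

\begin{lemma}\label{lem:encode}
  For all $S\subseteq\Gamma$ and $t\in k\Gamma$, we have
  $q(t)\in\gen{g(S)}$ in $C_n$ if and only if $t\in kS$.
\end{lemma}

\begin{proof}
  A sum of at most $k$ points of $\Gamma$ has all its coordinates in
  $\{0,\ldots,B-1\}$. On such vectors $\val$ is injective, with values
  below $B^m$. In particular $q(t)<(k+1)B^m\le n-1$. So
  $q(t)\in\gen{g(S)}$ if and only if $q(t)$ is an ordinary sum of elements
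  of $g(S)$.

  A sum of $j\le k$ generators lies in the interval $[jB^m,(j+1)B^m)$. A
  sum of more than $k$ generators is at least $(k+1)B^m$. Hence a
  representation of $q(t)$ uses exactly $k$ generators, and by injectivity
  the corresponding points add up to $t$. The converse is immediate.
\end{proof}

\paragraph*{The Static Setting}
Consider circuits that decide membership in the fixed monoid $C_n$, given
the query and the characteristic vector of $S$.

Let $1\le d\le(\log\log n)/400$, and put $\lambda=(\log n)^{1/(42d)}$, so
that $\lambda\ge512$. Take $w=1$ and $c=\lfloor\lambda^7/64\rfloor$. For
large $n$ we have $k=2(64c)^d\le2(\log n)^{1/6}\le K$. By
Lemma~\ref{lem:encode}, $|k\Gamma|\le N^2$ copies of a membership circuit
compute $k$-fold sumsets on any $X$. So, by Theorem~\ref{thm:sumset}, a
membership circuit of depth $d$ has size greater than
\[
  N^{c-2}\ge n^{(c-2)/4}\ge n^{\lambda^6}=n^{(\log n)^{1/(7d)}}.
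\]

The upper bound is the usual divide and conquer. Let $j\ge1$ and
$a=\lceil(\log n)^{1/j}\rceil$. One layer of OR gates computes the set
consisting of the identity and all powers of elements of $S$. Two layers
with $n^{O(a)}$ gates compute all $a$-fold products from a given set. By
Proposition~\ref{prop:fle}, doing this $j$ times yields $\gen{S}$. Two
more layers look up the query, for a total depth of $2j+3$. Taking
$j=\lfloor(d-3)/2\rfloor$, we obtain the following tradeoff.

\begin{theorem}\label{thm:static}
  Let $n$ be sufficiently large and $1\le d\le(\log\log n)/400$. Every
  depth $d$ circuit for membership in $C_n$ has at least
  $n^{(\log n)^{1/(7d)}}$ gates. If $d\ge5$, then $n^{(\log n)^{O(1/d)}}$
  gates suffice.
\end{theorem}

\paragraph*{The Dynamic Setting}
A dynamic algorithm that handles one large batch yields a static circuit,
whatever it has stored beforehand.

\begin{lemma}\label{lem:dyn}
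  Suppose that a randomized algorithm maintains membership in $C_n$ under
  batches of size $b$ in time $T$. There is a constant $c$, depending only
  on the algorithm, with the following property. For every $k\le K$ and
  every $X\subseteq\Gamma$ with $|X|\le b$, some circuit of depth $T+O(1)$
  and size at most $N^c$ computes $k$-fold sumsets on $X$.
\end{lemma}

\begin{proof}
  Use one slot of the first batch for each $x\in X$. The slot inserts
  $g(x)$ if $x\in S$, and is blank otherwise. Every bit of this batch is a
  constant or a literal. By Lemma~\ref{lem:encode}, the query $q(t)$ then
  decides whether $t\in kS$, with error probability at most $1/3$.

  There are at most $n2^n$ pairs $(S,t)$. Take $O(n)$ independent runs of
  the algorithm, including its preprocessing. By the Chernoff bound and a
  union bound, their random bits can be fixed so that, for every pair, at
  least $3/5$ of the runs are correct. Hardwire these bits and the
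  resulting initial memory states. Make a copy of every run for each $t$,
  and combine the answers using Proposition~\ref{prop:maj}. The circuit
  has depth $T+O(1)$ and size $n^{O(1)}=N^{O(1)}$.
\end{proof}

Now let $b\ge2^{(\log n)^{4/5+\varepsilon}}$, where we may assume
$0<\varepsilon<1/5$. With $c$ as in Lemma~\ref{lem:dyn}, put
\begin{equation}\label{eq:choice}
  w=2\lceil\ell^{1/5-\varepsilon}\rceil,\qquad
  d=\left\lfloor\frac{\log(K/2w)}{\log(64c)}\right\rfloor,\qquad
  k=2w(64c)^d .
\end{equation}
Then $k\le K$ and $d=\Omega(\log\log n)$. The set $X$ from
Theorem~\ref{thm:sumset} has at most $N^{1/w}\le\sqrt b$ points. Since
$k\le\sqrt b$, we even have $k|X|\le b$. Lemma~\ref{lem:dyn} therefore
forces $T+O(1)>d$.

For the upper bound, store the characteristic vector of $S$. It can be
updated in constant depth under any batch, and queries can be answered by
Proposition~\ref{prop:fle}. We have proved our main result.

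\begin{theorem}\label{thm:dynamic}
  Fix $\varepsilon>0$ and let $b\ge2^{(\log n)^{4/5+\varepsilon}}$. With
  polynomially many processors, the optimal time for maintaining
  membership in $n$-element commutative monoids under batches of size $b$
  is $\Theta(\log\log n)$. The lower bound holds for $C_n$ and a single
  batch of insertions into the empty set. It applies to randomized
  nonuniform algorithms with arbitrary preprocessing.
\end{theorem}

\section{A Dichotomy for Classes of Commutative Monoids}\label{sec:variety}

A \emph{pseudovariety} is a class of finite monoids closed under
submonoids, homomorphic images and finite direct products. A monoid is a
\emph{union of groups} if each of its elements lies in a subsemigroup that
is a group. Abelian groups and semilattices are examples.

\paragraph*{Unions of groups}
Here the standard duality for finite abelian groups applies. An element
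$t$ lies in the subgroup generated by a set $A$ if and only if every
character that is trivial on $A$ is trivial on $t$.

\begin{lemma}\label{lem:groups}
  For commutative monoids that are unions of groups, membership can be
  maintained deterministically in time $O(1)$ under batches of any size,
  after polynomial-time preprocessing.
\end{lemma}

\begin{proof}
  Write $x^\circ$ for the idempotent positive power of $x$. Then
  $xx^\circ=x$ and $(xy)^\circ=x^\circ y^\circ$. For each idempotent $e$,
  the set $G_e=\{x\mid x^\circ=e\}$ is an abelian group. Order the
  idempotents by $f\le e$ if $fe=f$, so that products are greatest lower
  bounds.

  Given a query $t$, let $e=t^\circ$ and
  $S_e=\{x\in S\mid e\le x^\circ\}$. We claim that $t\in\gen{S}$ if and
  only if
  \begin{enumerate}
  \item $\prod_{x\in S_e}x^\circ=e$, and
  \item $t$ lies in the subgroup of $G_e$ generated by
    $\{xe\mid x\in S_e\}$.
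  \end{enumerate}
  If $t=x_1\cdots x_j$ with all $x_i\in S$, then
  $e=x_1^\circ\cdots x_j^\circ$. So all the $x_i$ are in $S_e$, and the
  first condition holds. The second follows from $t=e(x_1e)\cdots(x_je)$.
  Conversely, the first condition gives $e\in\gen{S}$. Then $\gen{S}$
  contains the finite group in the second condition.

  The first condition says that every idempotent lying below all the
  $x^\circ$, $x\in S_e$, also lies below $e$. The second says that every
  character of $G_e$ that is trivial on all the $xe$, $x\in S_e$, is
  trivial on $t$. The groups $G_e$ have $n$ characters altogether, and
  their kernels can be tabulated in polynomial time, as can the map
  $x\mapsto x^\circ$. With these tables, both conditions are first-order
  properties of $S$. So it suffices to store the characteristic vector
  of $S$.
\end{proof}

\paragraph*{All other classes}
Let $\mathbf V$ be a pseudovariety of commutative monoids, some member of
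which has an element $x$ lying in no group. Then $1$ and $x$ differ from
each other and from all the powers $x^j$ with $j\ge2$. So
$x^j\mapsto\min(j,2)$ is a homomorphism from $\gen{x}$ onto $C_3$, and
$C_3\in\mathbf V$.

It follows that $\mathbf V$ contains every finite commutative monoid in
which $y^2=y^3$ for all $y$. Indeed, if $y_1,\ldots,y_n$ are the elements
of such a monoid, then $(j_1,\ldots,j_n)\mapsto\prod_iy_i^{j_i}$ is a
homomorphism from $C_3^n$ onto it.

Let $m$ and $B$ be as in Section~\ref{sec:cyclic}, and let $k\le K$. We
define a monoid $Q_{n,k}$. It has an identity, a zero, and the pairs
$(I,y)$ with $\emptyset\ne I\subseteq[k]$ and $y\in\Z_B^m$. Pairs are
multiplied by the rule
\[
  (I,y)(I',y')=
  \begin{cases}
    (I\cup I',\,y+y') & \text{if } I\cap I'=\emptyset,\\
    0 & \text{otherwise.}
  \end{cases}
\]
This gives at most $2^kN^2+2\le n$ elements. We bring the number up to $n$
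by adding elements whose product with anything other than the identity is
zero. The monoid is commutative, and every element except the identity has
square zero. Hence $Q_{n,k}\in\mathbf V$.

Encode a point $x\in\Gamma$ by the $k$ generators $(\{i\},x)$, $i\in[k]$.
Sums of $k$ points of $\Gamma$ do not wrap around modulo $B$. So, for
$t\in k\Gamma$, the generators encoding $S$ generate $([k],t)$ if and only
if $t\in kS$.

With this encoding, the proof of Lemma~\ref{lem:dyn} applies to any
algorithm for $\mathbf V$, provided that $k|X|\le b$. The constant $c$
again depends only on the algorithm. The choice \eqref{eq:choice}
satisfies $k|X|\le b$, so the algorithm has time $\Omega(\log\log n)$.
Lemma~\ref{lem:groups} and Proposition~\ref{prop:fle} complete the
classification.

\begin{theorem}\label{thm:dichotomy}
  Let $\mathbf V$ be a pseudovariety of commutative monoids. Fix
  $\varepsilon>0$ and let $b\ge2^{(\log n)^{4/5+\varepsilon}}$. With
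  polynomially many processors, the optimal time for maintaining
  membership in the $n$-element monoids of $\mathbf V$ under batches of
  size $b$ is
  \begin{enumerate}
  \item $O(1)$, if every member of $\mathbf V$ is a union of groups;
  \item $\Theta(\log\log n)$, otherwise.
  \end{enumerate}
\end{theorem}

\section{Isomorphism and Short Products}\label{sec:related}

Arvind et al \cite{ADKSVV} also maintain isomorphism of two generated
subgroups, and they consider expressing a query as a product of
generators. Our lower bound limits a natural extension of each task.

The finite monoids $\gen{g(S)}$ and $\gen{g(S)\cup\{q(t)\}}$ are nested.
So they are isomorphic if and only if they are equal, which happens if and
only if $t\in kS$. For $S\subseteq X$, both generating sets can be set up
with $2|X|+1\le k|X|$ slots.

Next, regard $g(x)$ and $q(t)$ as elements of the group $\Z_n$. A sum of
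at most $k$ generators is smaller than $n$. By the proof of
Lemma~\ref{lem:encode}, $q(t)$ is a sum of at most $k$ elements of $g(S)$
if and only if $t\in kS$.

In both cases the proof of Lemma~\ref{lem:dyn}, followed by the choice
\eqref{eq:choice}, gives the same lower bound as before.

\begin{theorem}\label{thm:related}
  Fix $\varepsilon>0$ and let $b\ge2^{(\log n)^{4/5+\varepsilon}}$. Under
  batches of size $b$, each of the following tasks needs time
  $\Omega(\log\log n)$ with polynomially many processors, even for
  randomized nonuniform algorithms with arbitrary preprocessing.
  \begin{enumerate}
  \item For changing sets $S_1,S_2\subseteq C_n$, decide whether
    $\gen{S_1}$ and $\gen{S_2}$ are isomorphic.
  \item For a changing set $S\subseteq\Z_n$, decide, given $t$ and
    $k\le\log n$, whether $t$ is a sum of at most $k$ elements of $S$,
    with repetition allowed.
  \end{enumerate}
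\end{theorem}

\paragraph*{Smaller batches}
The exponent $4/5$ comes from the bound on $Z$ in \eqref{eq:slack}, and we
do not know whether it can be made arbitrarily small. In particular, we
leave open whether commutative monoids admit constant time under
$\polylog(n)$ changes. There is an obstacle to refuting this with a single
batch in $C_n$. Such a batch, together with a query, is an instance of
length $\polylog(n)$ of a problem in $\mathsf{NP}$. Formulas of size
$\polylog(n)$ have constant-depth circuits of size $n^{O(1)}$. A
superconstant lower bound of this kind would therefore show that
$\mathsf{NP}$ is not contained in nonuniform $\mathsf{NC}^1$.

\end{document}
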